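# Limits of Learning to Price Electricity under Forecast Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Day-ahead electricity prices are posted before the weather is known. Shang et al. (2026) learn contextual prices from aggregate demand, but under forecast error their objective controls the risk of average net demand, which differs from average risk. We determine how quickly any method can learn to control the latter. Suppose that the $d$ pricing periods are gross substitutes, that net demand is bounded, and that the benchmark is the best of $N$ contextual rules with positive prices of bounded ratio. For fixed $d$ and any norm as the grid risk, the minimax regret over $T$ days has order $T^{d/(d+1)}(\ln N)^{1/(d+1)}$ when $T\le N\le e^T$, up to a factor $(\ln T)^{1/(d+1)}$. The upper bound needs no continuity of demand. For bounded, nondecreasing hourly costs, we also show that coming within a fixed factor $R$ of the best rule has an additive cost exponential in $d$, with base exactly $R/(R-1)$. The hard instances use general convex indifference sets, not the particular devices simulated by Shang et al.

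## 1 Introduction

Wind and solar output cannot be scheduled, so grid operators increasingly use prices to move household consumption toward hours of plentiful supply. The best price schedule changes from day to day. It must also be announced in advance, on the basis of a forecast.

Shang et al. (2026) propose to learn a map from forecasts to prices using only aggregate consumption. They work in the indifference-set model of Mehrabi et al. (2024), where observed net demand is a gradient of a concave dual objective. This gives first-order updates and avoids slow zeroth-order search. They leave risk-aware pricing under forecast uncertainty to future work.

To see why uncertainty changes the problem, consider one unit of load that can run in either of two hours. Renewable supply in the first hour is 0 or 2 with equal probability, and in the second hour it is 1. On average, supply covers the load in either hour. Yet the first choice causes a shortfall on half of all days, and the second never does. The dual objective depends only on conditional means, so it cannot see this difference.

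This paper asks how far the first-order approach can be extended toward the risk that the grid actually bears. We assume throughout that prices are positive and that hours are gross substitutes, a property we verify for linear HVAC and battery models. Our results are the following.

1. **First-order rates are impossible.** For every norm as the grid risk, every method has regret $\Omega(T^{d/(d+1)})$ on some instance with independent, identically distributed days and bounded, differentiable demand. With hourly prices the exponent is $0.96$.

2. **This exponent is attained.** Suppose that net demand and the rules' price ratios are bounded and that the risk is Lipschitz. We obtain regret $O(T^{d/(d+1)}(\ln N)^{1/(d+1)})$ against any $N$ contextual rules. Demand may be discontinuous and chosen adversarially.

3. **Even a constant factor takes exponentially long.** For risks that ignore surplus generation, we give a lower bound with explicit constants. With $d=24$, every method has an instance on which its expected daily peak, averaged over a thousand years, is at least 1.85 times that of the best fixed price. For bounded, nondecreasing hourly costs, we identify the base of the exponential as $R/(R-1)$ for a factor $R$.

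Section 2 sets up the model. Section 3 determines the minimax regret, and Section 4 treats constant-factor guarantees. Section 5 discusses limitations. The main proofs are in the appendices.

### 1.1 Related work

The guarantees of Shang et al. (2026) concern universal approximation and convergence to stationary points of a clustering problem. Mehrabi et al. (2024) obtain first-order rates in a time-homogeneous setting, and Roth et al. (2017) use demand feedback to maximize welfare through a convex program. These results do not bound the regret in realized risk when a common shock affects the whole grid.

Our rate is that of Lipschitz bandits in dimension $d-1$ (Kleinberg, 2004; Kleinberg et al., 2008). The closest result is by Krishnamurthy et al. (2020), who compete with a finite policy class by either assuming Lipschitz losses or smoothing the benchmark. Our upper bound does neither, which matters because batteries respond discontinuously to prices. Conversely, the known lower bounds do not apply here, since our operator observes the full gradient of a concave function. We use their device of hiding a small bump, but must build it inside an indifference set. Kleinberg and Leighton (2003) and Xu and Wang (2026) handle discontinuous demand for a single price.

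Section 4 is a pricing counterpart of approximate exhaustive search, whose exponent for Boolean set systems was found by Esmer et al. (2022). Hiding a matroid circuit is a standard oracle argument (Jensen and Korte, 1982). Our prior on the circuit is adapted from the optimal input to the exponential noise channel (Verdú, 1996).

Our algorithms use exponential weights (Auer et al., 2002) and choose their exploration by a minimax argument, in the spirit of Lattimore and Szepesvári (2020). They also draw on the lattice structure of prices under gross substitutes (Gul and Stacchetti, 1999), on kernel loss estimates (Bubeck et al., 2017), and on tropical medians (Comăneci and Joswig, 2024).

## 2 Pricing under forecast error

A day has $d\ge2$ periods, which we call hours, and a price is a vector $p\in(0,\infty)^d$. We write $e_s$ for the coordinate vectors, $\mathbf 1$ for their sum, and $y^+$ for the coordinatewise positive part. For $h\ge0$ we put $|h|=\sum_s h_s$.

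i) **Consumers.** On day $t$, household $i$ selects a profile $q_{it}(p)$ minimizing $p\cdot q$ over a compact indifference set. With renewable supply $Q^0_t$, net demand is $y_t(p)=\sum_iq_{it}(p)-Q^0_t$. Cost minimization implies that each such map $y$ satisfies
$$p\cdot y(p)\le p\cdot y(p')\qquad\text{for all }p,p'.\tag{1}$$

ii) **Grid operator.** The operator posts $p_t$ and incurs the risk $\rho(y_t(p_t))\ge0$. Shang et al. take $\rho(y)=\max_{z\in\mathcal P}z\cdot y$ for a compact convex set $\mathcal P$. This includes all norms, as well as the one-sided risks $\|y^+\|_r$.

**Assumption 1 (gross substitutes).** Demand does not fall in an hour that becomes cheapest in relative terms:
$$s\in\arg\min_j\,p'_j/p_j\quad\Longrightarrow\quad y_s(p')\ge y_s(p).\tag{2}$$

We call a map satisfying (1) and (2) *regular*. Regular maps are invariant under rescaling of prices. Regularity is preserved by sums, by averages and by adding a constant vector.

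### 2.1 Household device modeling

A *storage device* chooses a control $z\in\mathbb R^d$ from a nonempty compact set defined by bounds on the coordinates $z_s$ and on the partial sums $z_1+\dots+z_s$. For positive constants $w_s,w'_s$, it consumes
$$q_s=z_s/w_s\quad\text{(battery)},\qquad\text{or}\qquad q_s=z_s^+/w_s+(-z_s)^+/w'_s\quad\text{(HVAC)}.$$
The HVAC model of Shang et al., with heat transfer coefficient $\alpha<1$, takes this form after dividing the temperature in hour $s$ by $(1-\alpha)^s$. So does a battery whose charge follows $S_s=a_sS_{s-1}+b_sq_s$ with $a_s,b_s>0$.

**Proposition 2.1.** *If a storage device selects the lexicographically smallest cost-minimizing control, then its demand is regular.*

Results of this kind are classical for network flows (Gale and Politof, 1981). Appendix A gives a direct proof.

### 2.2 Contextual pricing

On day $t$ the environment chooses a context $X_t$ and a regular map $y_t$, possibly depending on earlier days. The operator sees $X_t$, draws a price $p_t$, and observes only the vector $y_t(p_t)$. Forecast error means that $X_t$ does not determine $y_t$.

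The target of Shang et al. maximizes $\mathbb E[p\cdot y(p)\mid X]$ over $\mathcal P$. This is the dual of minimizing $\rho(\mathbb E[y\mid X])$. We instead evaluate realized risk. For a known class $\Pi$ of at most $N$ rules mapping contexts to prices, where $N\ge2$, let
$$L_T=\sum_{t=1}^T\rho(y_t(p_t)),\qquad L_T(\pi)=\sum_{t=1}^T\rho\big(y_t(\pi(X_t))\big),\qquad \mathrm{Reg}_T=\max_{\pi\in\Pi}\mathbb E[L_T-L_T(\pi)].$$

A price is *$\kappa$-bounded* if $\max_sp_s\le\kappa\min_sp_s$. A class is $\kappa$-bounded if all its prices are. For example, prototype networks with $\kappa$-bounded prototypes form such a class when their parameters are stored in $B$ bits, and then $N=2^B$.

## 3 Minimax regret

### 3.1 Lower bound

**Theorem 3.1.** *Fix $d\ge2$ and $\kappa>1$. Let $\rho(y)=\max_{z\in\mathcal P}z\cdot y$ be nonnegative, and suppose that $\lambda\mathbf 1$ is interior to $\mathcal P$ for some $\lambda\ge0$. There are constants $c,T_0>0$, depending only on $d,\kappa,\rho$, with the following property. If $T\ge T_0$ and $T\le N\le e^T$, there is a $\kappa$-bounded class of at most $N$ rules on which every algorithm has*
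$$\mathrm{Reg}_T\ge c\,T^{\frac d{d+1}}\Big(\frac{\ln N}{\ln T}\Big)^{\frac1{d+1}}$$
*in some environment with regular, continuously differentiable maps $y_t$ taking values in $[-1,1]^d$. If $N<T^2$, there is a single context and the days are i.i.d.*

The condition on $\mathcal P$ holds with $\lambda=0$ for every norm, including the Euclidean and ramp-penalizing norms used by Shang et al. It holds with small $\lambda>0$ for $\|y^+\|_r$.

The proof, in Appendix B, begins with two weather states in which shifting load has opposite effects on risk. We deform the indifference set in one state so that the effects cancel exactly on an open set of prices. We then hide an improvement of size $\varepsilon$ in one of about $\varepsilon^{-(d-1)}$ cells. Inspecting a cell takes about $\varepsilon^{-2}$ days.

### 3.2 A matching algorithm

Nearby prices can induce very different demand, so the usual argument of rounding to a price grid is unavailable. We instead bound the demand of a whole group of rules using $d$ test prices.

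Fix a day, and scale the price $p^\pi$ of each rule to lie in $[1,\kappa]^d$. For a nonempty group $A\subseteq\Pi$, define its *corners* $c^1,\dots,c^d$ and its *width* by
$$c^i_j=\min_{\pi\in A}\frac{p^\pi_j}{p^\pi_i},\qquad W_y(A)=\frac1d\sum_{i=1}^d\Big(\mathbf 1\cdot y(c^i)-d\,y_i(c^i)\Big).$$
The width is linear in $y$, and posting one random corner gives an unbiased estimate of it. In this subsection we normalize the risk so that
$$\rho(0)=0,\qquad|\rho(y)-\rho(y')|\le\|y-y'\|_1.\tag{3}$$

**Lemma 3.2.** *The corners are $\kappa$-bounded. For every regular $y$ and every $\pi\in A$,*
$$\frac1d\sum_{i=1}^d\rho(y(c^i))-(1+\kappa)W_y(A)\le\rho(y(p^\pi)).$$

The next lemma says that the rules can be divided into narrow groups before $y$ is known.

**Lemma 3.3.** *Let $\nu$ be a probability distribution on $\Pi$ and let $n\ge1$ be an integer. There is a random partition $\mathcal A$ of $\Pi$ into at most $dn^{d-1}$ groups such that every regular $y$ with values in $[-1,1]^d$ satisfies*
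$$\mathbb E\sum_{A\in\mathcal A}\nu(A)W_y(A)\le\frac{2\kappa d^2}n.$$

**Algorithm 1: Day-ahead pricing by group corners**

Set $n=\max\{1,\lfloor(T/\ln N)^{1/(d+1)}\rfloor\}$, $M=dn^{d-1}$, $b=5\kappa d$ and $\eta=\sqrt{\ln N/(2b^2MT)}$. Let $\nu_1$ be uniform on $\Pi$. For $t=1,\dots,T$:

1. *Pricing.* Observe $X_t$ and draw a partition from Lemma 3.3 with weights $\nu_t$. Select a group $A$ with probability $\nu_t(A)$ and a uniform hour $i$. Post the corner $c^i$ of $A$.
2. *Operation.* Observe $y=y_t(c^i)$ and compute $Z_t=\rho(y)-(1+\kappa)(\mathbf 1\cdot y-dy_i)+b$.
3. *Learning.* Set $\hat\ell_t(\pi)=Z_t\,1\{\pi\in A\}/\nu_t(A)$ and $\nu_{t+1}(\pi)\propto\nu_t(\pi)e^{-\eta\hat\ell_t(\pi)}$.

**Theorem 3.4.** *Suppose that $\rho$ satisfies (3), that $\Pi$ is $\kappa$-bounded, and that each $y_t$ is regular with values in $[-1,1]^d$. Then Algorithm 1 posts only $\kappa$-bounded prices and has*
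$$\mathrm{Reg}_T\le18\,\kappa^2d^2\,T^{\frac d{d+1}}(\ln N)^{\frac1{d+1}}.$$

The proofs are in Appendix C. Every risk in Theorem 3.1 satisfies (3) after scaling. The two theorems therefore match up to constants and the factor $(\ln T)^{1/(d+1)}$.

## 4 Constant-factor guarantees

The constant in Theorem 3.1 may be small, so one could still hope to come within a modest factor of the best rule quickly. For one-sided risks, the next theorem rules this out. For $R>1$, write
$$\Lambda=\frac R{R-1},\qquad\delta=e\Big(1+\frac{d-1}{R-1}\Big)\Lambda^{-(d-1)}.$$

**Theorem 4.1.** *Let $R>1$, $\kappa>1$ and $0<\eta\le1$. Suppose that $\rho(y)=\rho(y^+)$, $\rho(0)=0$ and $\rho(e_s)=1$ for all $s$. There is a $\kappa$-bounded class $\Pi$ of at most $(11/\eta)^{d-1}$ fixed prices with the following property. For every algorithm and every $T$, there are an i.i.d. regular environment and a rule $\pi\in\Pi$ such that*
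$$\mathbb EL_T\ge\frac Td\Big(1-\delta-\frac{\delta T}{2d}\Big),\qquad\mathbb EL_T(\pi)\le\frac Td\cdot\frac{1+\eta}R.$$

The proof is in Appendix D. The theorem covers every risk $\|y^+\|_r$, including the daily peak. For $d=24$ and $R=2$ we have $\delta<7.8\times10^{-6}$. Taking $\eta=0.01$ and $T=365{,}000$ gives $\mathbb EL_T\ge1.85\,\mathbb EL_T(\pi)$.

The corresponding upper bounds need no restriction on price ratios.

**Theorem 4.2.** *Let $\Pi$ be any class of at most $N$ rules, and let each $y_t$ satisfy (2).*

*(a) Suppose that $\rho(y)=\sum_s\phi_s(y_s)$, where each $\phi_s:\mathbb R\to[0,1]$ is nondecreasing. For every $R>1$, some algorithm has*
$$\mathbb EL_T\le R\,\mathbb EL_T(\pi)+e\,d^2\Lambda^d\ln N\qquad\text{for all }T\text{ and }\pi\in\Pi.$$

*(b) Suppose that $\rho(y)=\|y^+\|_r$ with $1\le r\le\infty$, and that $y_t\le\mathbf 1$. Some deterministic algorithm has $L_T\le2d\,(L_T(\pi)+\ln N)$ for all $T$ and $\pi\in\Pi$.*

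The proof is in Appendix E. The base in part (a) cannot be lowered.

**Corollary 4.3.** *Fix $R>1$ and $1<\Lambda_0<\Lambda$. For all large $d$, Theorem 4.2(a) fails if its additive term is replaced by $\Lambda_0^d\ln N$.*

*Proof.* Choose $R_1>R$ with $\Lambda_1=R_1/(R_1-1)>\Lambda_0$. Choose $\eta,\gamma\in(0,1)$ with $R(1+\eta)/R_1\le1-2\gamma$. Apply Theorem 4.1 with $R_1$, with $\phi_s(u)=\min(u^+,1)$ and with $T=\lfloor\gamma/\delta\rfloor$. For large $d$ we have $\delta+\delta T/(2d)\le\gamma$, so
$$\mathbb EL_T-R\,\mathbb EL_T(\pi)\ge\gamma T/d=\Omega(\Lambda_1^d/d^2).$$
Since $\ln N=O(d)$, the claim follows. ∎

Part (b) is optimal up to a logarithm over horizons polynomial in $d$. Indeed, take $\eta=1$ and $R=(d-1)/\ln(4edT)$ in Theorem 4.1. If $R\ge2$, then $\delta\le1/(4T)$, and every algorithm loses a factor of at least $R/4$.

## 5 Discussion

Aggregate demand is a gradient for the risk of mean net demand. For mean realized risk, it yields the same worst-case exponent as zeroth-order feedback on a Lipschitz loss. No change of network architecture or training rule can improve this. Reducing the number of pricing periods does improve it, whereas enlarging the class of contextual rules costs only through $\ln N$.

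The results have several limitations. The hard instances are regular indifference-set models, but we do not realize them with the three device types simulated by Shang et al., for which faster rates may be possible. Algorithm 1 and the algorithm of Theorem 4.2(a) solve linear programs of size exponential in $N$, so they establish statistical limits only. We do not treat negative prices. Finally, the exact base $R/(R-1)$ is proved for sums of hourly costs, and we do not know whether it is attainable for the daily peak.

## A Proof of Proposition 2.1

Property (1) is immediate. For (2), rescale so that $p'\ge p$ and $p'_s=p_s$. Let $z,z'$ be the selected controls, and suppose that $q'_s<q_s$. For a battery this gives $z'_s<z_s$. For HVAC we have $z_s\ne0$, and we treat the case $z_s>0$, the other being symmetric. Again $z'_s<z_s$.

Let $D_i=\sum_{l\le i}(z_l-z'_l)$, and choose an index $j$ as follows.

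- If $D_s>0$, let $j$ be the first index after $s$ with $z_j<z'_j$, or $j=d+1$ if there is none. Then $D_i>0$ for $s\le i<j$.
- Otherwise $D_{s-1}<0$. Let $j$ be the last index before $s$ with $z_j<z'_j$. Then $D_i<0$ for $j\le i<s$.

Put $u=e_s-e_j$, with $e_{d+1}=0$. For small $\varepsilon>0$, both $z-\varepsilon u$ and $z'+\varepsilon u$ are feasible, because every coordinate or partial sum that changes moves toward its value at the other control.

If $j=d+1$, the first move is strictly cheaper, which is impossible. For HVAC, the first move is also strictly cheaper if $z_j<0$, so $0\le z_j<z'_j$. The second move is then strictly cheaper if $z'_s<0$, so $z'_s\ge0$. For either device, optimality of $z$ and $z'$ now gives
$$p_s/w_s\le p_j/w_j\le p'_j/w_j\le p'_s/w_s=p_s/w_s.$$
Both moves therefore preserve cost. One of $u$ and $-u$ is lexicographically negative, which contradicts the tie-breaking rule. ∎

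## B Proof of Theorem 3.1

Constants in this appendix depend only on $d,\kappa,\rho$. We build maps bounded by such a constant. Dividing by it puts their values in $[-1,1]^d$ and changes only $c$, since $\rho$ is homogeneous. Terms that do not depend on the price represent inflexible load minus renewable supply.

We use the following local existence theorem (Evans, 2010, §3.2.4, Theorem 2). Let $\Phi(\zeta,v,x)$ be smooth, with $\Phi(0,0,x^0)=0$ and $\partial_{\zeta_1}\Phi(0,0,x^0)\ne0$. Then near $x^0$ there is a $C^2$ solution of $\Phi(\nabla u,u,x)=0$ that vanishes on $\{x_1=x^0_1\}$ and has $\nabla u(x^0)=0$.

### B.1 A family of indifference sets

Write $x=(p_1,\dots,p_{d-1})/p_d$. For a function $u$ of $x$, the gradient of $p\mapsto p_du(x)$ is
$$Du(x)=\big(\nabla u(x),\ u(x)-x\cdot\nabla u(x)\big).$$
Let $H_0(p)=\mathbf 1\cdot p/\sqrt d-\|p\|_2$, which is the cost function of a ball, and let $h(x)=H_0(x,1)$. Then $Dh(\mathbf 1)=0$.

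We claim that there is $\tau>0$ such that $D(h+u)$ is regular whenever $u$ is $C^2$, is supported in $\{\|x-\mathbf 1\|_\infty\le1/2\}$, and has second partial derivatives bounded by $\tau$.

To see this, let $H=H_0+p_du(x)$. The mixed partials of $H_0$ are $p_ip_j/\|p\|_2^3>0$. At $p_d=1$, those of the perturbation are $u_{ij}$ and $-\sum_jx_ju_{ij}$. By compactness and homogeneity, for small $\tau$ we have $H_{ij}\ge0$ everywhere for $i\ne j$. This gives (2). Euler's identity $\sum_jH_{ij}p_j=0$ yields
$$v^{\mathsf T}\nabla^2H\,v=-\sum_{i<j}H_{ij}\,p_ip_j\,(v_i/p_i-v_j/p_j)^2\le0.$$
Thus $H$ is concave, and $p\cdot\nabla H(p')\ge H(p)=p\cdot\nabla H(p)$. This gives (1). It also shows that $\nabla H$ is a cost-minimizing response for the closed convex hull of its range, which is compact.

### B.2 An environment with flat risk

Let $\xi$ have density $\varphi^2$, where $\varphi\ge0$ is smooth and compactly supported on $\mathbb R^d$. The function $f(y)=\mathbb E\rho(y+\xi)$ is smooth, and $f-\rho$ is bounded. If $z$ is interior to $\mathcal P$, then $f(y)-z\cdot y$ is coercive, so $\nabla f$ takes the value $z$. We may therefore fix $\gamma>0$ and vectors $b_\pm$ with
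$$\nabla f(b_\pm)=\lambda\mathbf 1\pm\gamma e_1.$$

Consider the following equation for $u$:
$$f\big(b_++Dh(x)+Du(x)\big)+f\big(b_-+Dh(x)\big)=f(b_+)+f(b_-).\tag{4}$$
Write it as $\Phi(\nabla u,u,x)=0$. At $(0,0,\mathbf 1)$ we have $\Phi=0$ and $\nabla_\zeta\Phi=\gamma e_1$. At the same point, Euler's identity gives
$$\partial_{x_j}\Phi=2\lambda\,\mathbf 1\cdot\partial_j\nabla H_0(\mathbf 1)=0.$$
Take the local solution that vanishes on $\{x_1=1\}$ and has $\nabla u(\mathbf 1)=0$. The boundary condition gives $u_{ij}(\mathbf 1)=0$ for $i,j\ge2$. Differentiating (4) gives $\gamma u_{1j}(\mathbf 1)=0$ for all $j$.

Thus $u$ and its first two derivatives vanish at $\mathbf 1$. Multiplying by a smooth cutoff of small radius produces a function $u_0$ as in B.1, with second derivatives at most $\tau/2$, that still solves (4) near $\mathbf 1$.

Let $\Gamma_r$ be the set of $(1+r)$-bounded prices. Fix $0<r\le\kappa-1$ so that $u_0$ solves (4) on $\Gamma_{2r}$. Fix a smooth probability density $\chi$ supported in $[r,2r]$. The *null environment* independently gives each day one of three equally likely types, with a fresh draw of $\xi$.

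- Type $+$ has $y=b_++D(h+u_0)+\xi$.
- Type $-$ has $y=b_-+Dh+\xi$.
- Type $0$ draws a uniform ordered pair $i\ne j$ and has
$$y(p)=C_0\int\big((1+v)e_j-e_i\big)\,1\{p_i>(1+v)p_j\}\,\chi(v)\,dv.$$

Up to a constant vector, type $0$ describes appliances that use one unit in hour $i$ or $1+v$ units in hour $j$, whichever is cheaper. It is regular and smooth, and it vanishes on $\Gamma_r$.

Outside $\Gamma_{2r}$, some pair has $y=C_0w$, where $w=(1+\bar v)e_j-e_i$ and $\bar v$ is the mean of $\chi$. Since $\lambda\mathbf 1$ is interior to $\mathcal P$, we have $\rho(w)>\lambda\mathbf 1\cdot w\ge0$. Take $C_0$ large. Because $\rho\ge0$, the expected risk in the null environment is then at least
$$v_0=\tfrac13\big(f(b_+)+f(b_-)\big)$$
at every price, with equality on $\Gamma_r$.

### B.3 Hiding a better price

By continuity, there is a cube $V$ around $x=\mathbf 1$, with prices in $\Gamma_r$ and with $\|x-\mathbf 1\|_\infty\le1/2$, on which
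$$\nabla f\big(b_++D(h+u_0)(x)\big)\cdot(e_1-x_1e_d)\ge\gamma/2.$$
Divide $V$ into $k^{d-1}$ equal open cubes $V_a$ with centers $a$ and side $\varepsilon=\Theta(1/k)$. Fix a smooth $\psi$ supported in $(-1/2,1/2)^{d-1}$, with second derivatives at most $\tau/2$, such that $\psi(0)=0$ and $\nabla\psi(0)=-\sigma e_1$ for some $\sigma>0$.

*Environment $a$* replaces $u_0$ by $u_0+u_a$, where $u_a(x)=\varepsilon^2\psi((x-a)/\varepsilon)$. It is regular by B.1 and agrees with the null environment outside $V_a$. Moreover,
$$\|Du_a\|_2=O(\varepsilon),\qquad Du_a(a)=-\sigma\varepsilon(e_1-a_1e_d).$$
By Taylor's theorem, its expected risk at $a$ is at most $v_0-c_1/k$ for large $k$.

Let $\pi_a$ be a fixed price minimizing this expected risk on the closure of $V_a$. Then $\pi_a$ is a global minimizer, and each price outside $V_a$ is worse by at least $c_1/k$.

### B.4 The cost of finding it

Draw $a$ uniformly and reveal each day's type after its price is posted. We may condition on the algorithm's internal randomness. The Hellinger affinity between the laws of $\xi$ and $\xi+w$ is
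$$\int\varphi(z)\varphi(z-w)\,dz\ge1-\tfrac12\|\nabla\varphi\|_{L^2}^2\|w\|_2^2.$$
Hence one observation at a price in $V_a$ has affinity at least $1-C_1/k^2$ between environment $a$ and the null environment. At other prices the affinity is 1.

Put $m=\lfloor k^2/(32C_1)\rfloor$. Let $E_a$ be the event that more than $m$ of the $T$ prices lie in $V_a$. This event is determined by the history stopped when the $(m+1)$-st such price is posted, before its outcome is seen.

By backward induction over days, the two laws of the stopped history have affinity at least $(1-C_1/k^2)^m\ge31/32$. Their total variation distance is therefore at most $\sqrt{1-(31/32)^2}\le1/4$.

Take $k=\lceil(128C_1T)^{1/(d+1)}\rceil$. In the null environment, the average over $a$ of the probability of $E_a$ is at most
$$\frac{T}{k^{d-1}(m+1)}\le\frac14.$$
Its average probability in environment $a$ is thus at most $1/2$. For large $T$ we have $m\le T/2$ and $k^{d-1}\le T$. The regret against $\pi_a$, averaged over $a$, is then at least
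$$\frac12\cdot\frac T2\cdot\frac{c_1}k\ge c_2T^{d/(d+1)}.\tag{5}$$

Finally, let $J=\lfloor\ln N/\ln T\rfloor\ge1$. Form $J$ blocks of $T'=\lfloor T/J\rfloor$ days, and set $y=0$ on any remaining days. Since $T'\ge\lfloor\ln T\rfloor$, the construction applies to each block once $T_0$ is large.

Let the context be the block number, and draw $a$ independently for each block. Let $\Pi$ contain all assignments of prices $\pi_a$ to blocks, so that $|\Pi|\le T^J\le N$. Earlier blocks carry no information about the current $a$, so (5) applies to each block. The average regret is at least $c_2J(T')^{d/(d+1)}$. Some choice of the hidden cubes attains this average, which proves the theorem. ∎

## C Proof of Theorem 3.4

We first deduce the theorem from Lemmas 3.2 and 3.3. If $T<\ln N$, the bound $\mathrm{Reg}_T\le dT$ suffices, so assume that $\mu=(T/\ln N)^{1/(d+1)}\ge1$.

Since $0\le\rho(y)\le d$ and $|\mathbf 1\cdot y-dy_i|\le2d$, we have $0\le Z_t\le2b$. For nonnegative losses, the inequality $e^{-u}\le1-u+u^2/2$ gives the standard exponential-weights bound
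$$\sum_t\nu_t\cdot\hat\ell_t-\sum_t\hat\ell_t(\pi)\le\frac{\ln N}\eta+\frac\eta2\sum_t\nu_t\cdot\hat\ell_t^{\,2}.$$

Let $\mathbb E_t$ denote expectation given the past, $X_t$ and $y_t$. Lemma 3.2 gives
$$\mathbb E_t\hat\ell_t(\pi)\le\rho\big(y_t(\pi(X_t))\big)+b.$$
Since $\nu_t\cdot\hat\ell_t=Z_t$, Lemma 3.3 gives
$$\mathbb E_t[\nu_t\cdot\hat\ell_t]\ge\mathbb E_t\rho(y_t(p_t))+b-4\kappa^2d^2/n.$$
There are at most $M$ groups, so $\mathbb E_t[\nu_t\cdot\hat\ell_t^{\,2}]\le4b^2\,\mathbb E_t[1/\nu_t(A)]\le4b^2M$. Combining these bounds,
$$\mathrm{Reg}_T\le4\kappa^2d^2T/n+2b\sqrt{2MT\ln N}.$$
As $\mu/2\le n\le\mu$, the right side is at most $(8\kappa^2d^2+10\sqrt2\,\kappa d^{3/2})T/\mu\le18\kappa^2d^2T/\mu$. ∎

### C.1 Proof of Lemma 3.2

Writing $p^\pi_j/p^\pi_i=(p^\pi_j/p^\pi_s)(p^\pi_s/p^\pi_i)$ shows that $c^i_j\ge c^s_jc^i_s$. Hence $c^i_j/c^i_s\ge1/\kappa$, and the corners are $\kappa$-bounded.

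Define $\underline y_s=y_s(c^s)$. Both $p^\pi/p^\pi_s$ and $c^i/c^i_s$ dominate $c^s$, with equality in coordinate $s$. By (2),
$$y(p^\pi)\ge\underline y,\qquad y(c^i)\ge\underline y,\qquad\text{and so}\qquad W_y(A)=\frac1d\sum_i\|y(c^i)-\underline y\|_1.\tag{6}$$
Using (1) and $p^\pi\in[1,\kappa]^d$,
$$\|y(p^\pi)-\underline y\|_1\le p^\pi\cdot(y(p^\pi)-\underline y)\le p^\pi\cdot(y(c^i)-\underline y)\le\kappa\|y(c^i)-\underline y\|_1.$$
Thus $\|y(p^\pi)-y(c^i)\|_1\le(1+\kappa)\|y(c^i)-\underline y\|_1$. Apply (3) and average over $i$. ∎

### C.2 Proof of Lemma 3.3

Only finitely many prices matter: those of the rules and the corners of all groups. The maps from these prices to $[-1,1]^d$ that satisfy (1) and (2) form a polytope. The quantity $\sum_A\nu(A)W_y(A)$ is linear on this polytope, and there are finitely many partitions. By the minimax theorem, it suffices to find a suitable partition for each fixed $y$ in the polytope.

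Partition $[-1,1]^d$ into $n^d$ cubes of side $2/n$, and group the rules by the cube containing $y(p^\pi)$. By (1), no value of $y$ exceeds another in every coordinate. So two occupied cubes cannot have index vectors that differ by a nonzero multiple of $\mathbf 1$. This leaves at most $n^d-(n-1)^d\le dn^{d-1}$ groups.

Fix a group $A$, and let $u$ be the upper vertex of its cube. For each $i,j$, choose $\pi\in A$ attaining the minimum that defines $c^i_j$. By (2), $y_j(c^i)\le y_j(p^\pi)\le u_j$. Hence $y(c^i)\le u$ for all $i$.

For any $\pi\in A$, property (1) now gives
$$u_s-\underline y_s\le p^\pi\cdot(u-y(c^s))\le p^\pi\cdot(u-y(p^\pi))\le2\kappa d/n.$$
By (6), $W_y(A)\le\|u-\underline y\|_1\le2\kappa d^2/n$. ∎

## D Proof of Theorem 4.1

Put $n=d-1$. We use the following lemma, proved in Section D.1.

**Lemma D.1.** *There is a random vector $U\ge0$ in $\mathbb R^n$, with $|U|\le1$, such that $\mathbb P(U\le h)\le\delta$ for every $h\ge0$ with $|h|\le R$.*

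Let $K=\lceil n/\eta\rceil$, $m=\lfloor RK\rfloor+1$ and $\beta=\kappa^{1/(m+1)}$. The hidden parameter is the integer vector $g$ with $g_a=\lceil KU_a\rceil$. It satisfies $g_a\le m$ and $|g|\le K+n$, so it takes at most $\binom{K+2n}n\le(11/\eta)^n$ values.

**The devices.** For $1\le a\le n$ and $1\le j\le m$, *slot* $(a,j)$ consumes $\beta^j$ units in hour $a$. One further slot $\star$ consumes one unit in hour $d$. A price orders the slots by cost, with ties broken in a fixed order. Let
$$S_g=\{\star\}\cup\{(a,j):j\le g_a\}.$$

Each day draws a uniform *scarce hour* $s$. Renewable supply is zero in hour $s$ and $\kappa m$ in every other hour. The load is as follows.

- If $s<d$, draw $j$ uniformly from $\{1,\dots,m\}$. An appliance uses the earlier of $(s,j)$ and $\star$, with its consumption scaled by $\beta^{-j}$.
- If $s=d$, a charger must use $m$ distinct slots and may not use all of $S_g$. It minimizes cost by discarding the last slot of $S_g$ and taking the first $m$ remaining slots.

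The indifference set is the convex hull of the permitted profiles. In every case $y^+$ is $0$ or $e_s$, so the day's risk is 0 or 1.

To check (2), suppose that $p'\ge p$ and $p'_i=p_i$, and take a slot $\omega$ in hour $i$. The set $P$ of slots preceding $\omega$ can only shrink from $p$ to $p'$. This proves (2) for the appliance. The charger uses $\omega$ exactly when
$$|P|-1\{S_g\subseteq P\}<m\qquad\text{and not}\qquad\omega\in S_g\subseteq P\cup\{\omega\}.$$
Both conditions persist when $P$ shrinks, so (2) holds for the charger too.

**The good price.** Let $\pi_g$ have $p_d=1$ and $p_a=\beta^{-g_a-1/2}$, and let $\Pi$ consist of these $\kappa$-bounded prices. Under $\pi_g$, the slots preceding $\star$ are exactly the other members of $S_g$. The charger therefore discards $\star$, and the expected daily risk is
$$\frac{|g|}{dm}\le\frac{K+n}{dRK}\le\frac{1+\eta}{dR}.$$

**Other prices.** Say that $p$ *hits* $g$ if its first $m$ slots include $S_g$. If $p$ does not hit $g$, the charger behaves like an unrestricted one, which takes the first $m$ slots. If $v$ slots precede $\star$, the expected daily risk is then
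$$\frac1d\Big(\frac vm+1\{v<m\}\Big)\ge\frac1d.\tag{7}$$

Fix $p$, and let $h_a$ count the slots of hour $a$ among the first $m$. A hit requires $\star$ to be among them, so that $|h|=m-1\le RK$. It also requires $g\le h$, and hence $U\le h/K$. By Lemma D.1, a fixed price hits $g$ with probability at most $\delta$.

**Adaptive algorithms.** Run the algorithm a second time with the unrestricted charger, using the same daily draws and internal randomness. The prices in this run are independent of $g$. The two runs post the same price on day $t$ unless the second run hit $g$ on an earlier day with $s=d$.

A union bound shows that the true price on day $t$ hits $g$ with probability at most $\delta+\delta(t-1)/d$. Summing (7) over days gives the stated bound on $\mathbb EL_T$, averaged over $g$. It therefore holds for some $g$. ∎

### D.1 Proof of Lemma D.1

Let $G_1,\dots,G_n$ be independent. Each equals zero with probability $1-1/R$, and is otherwise exponential with mean 1. Since $\Lambda-1=\Lambda/R$, direct integration gives
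$$\mathbb E\big[e^{\Lambda G_a}1\{G_a\le u\}\big]=\Lambda^{-1}e^{\Lambda u/R}\qquad(u\ge0).$$
Thus, for $|h|\le R$ and $t\ge0$,
$$\mathbb E\big[e^{\Lambda(|G|-t)}1\{G\le th\}\big]\le\Lambda^{-n}.$$

Put $U=G/|G|$, with $U=0$ if $G=0$. If $U\le h$, then $G\le th$ for all $t\ge|G|$. Integrating the last display against $\theta e^{-\theta t}\,dt$ therefore yields
$$\frac\theta{\theta+\Lambda}\,\mathbb E\big[e^{-\theta|G|}1\{U\le h\}\big]\le\Lambda^{-n}.$$
Take $\theta=R/n$. Since $\mathbb E|G|=n/R$, Jensen's inequality gives $\mathbb Ee^{-\theta|G|}\ge1/e$. Reweight the law of $G$ in proportion to $e^{-\theta|G|}$. Under the new law,
$$\mathbb P(U\le h)\le e(1+\Lambda/\theta)\Lambda^{-n}=\delta.\qquad∎$$

## E Proof of Theorem 4.2

Fix a day, with rule prices $p^\pi$ and a positive probability vector $\nu$ on $\Pi$. A *probe* is a price $c$ together with numbers $k_s(\pi)\ge0$ such that, for each hour $s$,
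$$\sum_\pi\nu(\pi)k_s(\pi)=1,\qquad k_s(\pi)>0\ \Longrightarrow\ s\in\arg\min_jp^\pi_j/c_j.\tag{8}$$
By (2), $k_s(\pi)>0$ implies $y_s(p^\pi)\ge y_s(c)$. A probe thus charges each hour's cost to rules that would have incurred at least as much in that hour. The following lemma is proved in Section E.1.

**Lemma E.1.** *(i) Every nonempty $A\subseteq\Pi$ has a probe with $\sum_sk_s(\pi)=d\,1\{\pi\in A\}/\nu(A)$.*

*(ii) For every $R>1$ there is a random probe such that $\sum_sk_s(\pi)\le d\Lambda^{d-1}$ always, and $\mathbb Ek_s(\pi)\le R$ for all $s$ and $\pi$.*

Suppose that $\hat\ell_t\in[0,M]^\Pi$, that $\nu_1$ is uniform, and that $\nu_{t+1}\propto\nu_te^{-\eta\hat\ell_t/M}$. For $u\in[0,1]$ we have $e^{-\eta u}\le1-(1-e^{-\eta})u\le1-\eta u/(1+\eta)$. Comparing the total weight with the weight of $\pi$ gives
$$\sum_t\nu_t\cdot\hat\ell_t\le(1+\eta)\sum_t\hat\ell_t(\pi)+(1+1/\eta)M\ln N.\tag{9}$$

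For (a), set $R'=R-(R-1)/d$ and $1+\eta=R/R'$. Each day, draw a probe from Lemma E.1(ii) with parameter $R'$, post $c$, and use
$$\hat\ell_t(\pi)=\sum_sk_s(\pi)\,\phi_s(y_{t,s}(c)).$$
By (8), $\nu_t\cdot\hat\ell_t$ is the day's risk. The conditional mean of $\hat\ell_t(\pi)$ is at most $R'\rho(y_t(p^\pi))$. Since $R'/(R'-1)\le\Lambda/(1-1/d)$, we may take $M=ed\Lambda^{d-1}$. Finally $1+1/\eta=d\Lambda$, so (9) proves (a).

For (b), use the probe of Lemma E.1(i) with $A=\Pi$, and set $\hat\ell_t(\pi)=\sum_sk_s(\pi)\,y_{t,s}(c)^+$. Then
$$\nu_t\cdot\hat\ell_t=\|y_t(c)^+\|_1\ge\rho(y_t(c)),\qquad\hat\ell_t(\pi)\le d\,\|y_t(p^\pi)^+\|_\infty\le d\,\rho(y_t(p^\pi)).$$
Apply (9) with $M=d$ and $\eta=1$. ∎

### E.1 Proof of Lemma E.1

For (i), minimize $\sum_{\pi\in A,\,s}w(\pi,s)\ln p^\pi_s$ over $w\ge0$ with row sums $\nu(\pi)/\nu(A)$ and column sums $1/d$. Linear programming duality gives numbers $u_\pi,v_s$ with $u_\pi+v_s\le\ln p^\pi_s$, and with equality whenever $w(\pi,s)>0$. Set $c_s=e^{v_s}$. Set $k_s(\pi)=d\,w(\pi,s)/\nu(\pi)$ on $A$ and $k_s(\pi)=0$ elsewhere. These satisfy (8) and have the required sums.

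For (ii), fix one such probe $k^A$ for each $A$ with $\nu(A)\ge\Lambda^{-(d-1)}$. Each obeys the first bound. By the minimax theorem, it remains to show that every probability distribution $\alpha$ on pairs $(\pi,s)$ admits such an $A$ with
$$\sum_{\pi,s}\alpha(\pi,s)k^A_s(\pi)\le R.$$

Put $G_s(\pi)=\alpha(\pi,s)/\nu(\pi)$, so that $\mathbb E_\nu|G|=1$. Draw $h$ uniformly from the simplex $\{h\in\mathbb R^d:h\ge0,\ |h|=R\}$. Then
$$\mathbb P\big(h\ge G(\pi)\big)=\big((1-|G(\pi)|/R)^+\big)^{d-1}.$$
This is convex in $|G(\pi)|$, so its mean under $\nu$ is at least $\Lambda^{-(d-1)}$. For some $h$, therefore, the set $A=\{\pi:G(\pi)\le h\}$ has the required mass. Since $k^A$ vanishes outside $A$, (8) gives
$$\sum_{\pi,s}\alpha(\pi,s)k^A_s(\pi)=\sum_s\sum_{\pi\in A}\nu(\pi)k^A_s(\pi)G_s(\pi)\le\sum_sh_s=R.\qquad∎$$
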